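# Sieve OLS for Social Interactions in Endogenous Groups: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the large-sample theory for the sieve OLS estimator of peer effects proposed by Sheng and Sun. A single variance calculation shows that the peer regressors are close to independent variables. It replaces their analysis of weighted $U$-statistics and makes two of their three network dependence conditions unnecessary. Their normality theorem, as printed, omits a sieve approximation bias, and a counterexample shows that this bias can exceed the sampling error. I prove the theorem under their rate conditions with the bias retained, and recover the printed conclusion whenever the bias is negligible.

**Keywords:** social interactions, group formation, selection bias, sieve estimation, generated regressors.

## 1 Introduction

People usually have a say in who their peers are. A regression of outcomes on peer averages therefore mixes social influence with the sorting that produced the groups. Sheng and Sun (2025, henceforth SS) model this sorting as a two-sided matching market. They reduce the selection bias to an unknown function of finitely many indices and remove it with a sieve. Their main result, Theorems 5.1 and 5.2, is that the resulting OLS estimator is consistent and asymptotically normal.

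The difficulty is that the regressors are dependent across individuals through a random adjacency matrix. SS treat each sample moment as a $U$-statistic with random weights. Their proof, the only one I know, has fifteen lemmas. These include a law of large numbers in nine cases, a consistency result for the sieve coefficients, and a Hoeffding projection. The proof also invokes the influence function calculations of Newey (1994) and Hahn and Ridder (2013).

I deal with the network once, before forming any sample moment. Each individual's regressors are close in mean square to their expectation given that individual's own characteristics. The matrix of residualized regressors is therefore close to a matrix with independent, bounded rows. The laws of large numbers then follow from the Cauchy–Schwarz inequality. The central limit theorem needs no rate for this approximation, because the outcome errors are independent and centered given the network.

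The argument has three benefits. First, it takes four short lemmas and never studies the estimated sieve coefficients. Second, it uses neither of SS's dependence conditions on disjoint pairs of individuals, Assumption 9(iii)–(iv). Third, it exposes a term missing from their normality theorem. Their assumptions let the sieve grow arbitrarily slowly, and Proposition 5.1 shows that $\sqrt n$-consistency can then fail. **That theorem therefore cannot be proved exactly as printed.** I prove it with the bias term included and no additional rate condition. The linear expansion asserted by SS holds if and only if this term is $o_p(n^{-1/2})$.

The proof is related to work on series estimation of the partially linear model of Robinson (1988). Conditioning on the design and bounding a projection by its trace are standard there (Donald and Newey, 1994; Cattaneo, Jansson, and Newey, 2018), as is the need to control approximation bias. Newey (2009) treats a selection correction with an estimated index, and I follow him in expanding the selection function directly. These papers assume independent observations.

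It is also related to work on dense networks. Lee (2002) showed that simultaneity does not harm OLS when each peer has a small weight. Johnsson and Moon (2021) analyze a sieve control function in a dense dyadic network. Hayes and Levin (2026) compare peer effects on a low-rank network with those on its expectation. The second-moment comparison in my Lemma A.1 adapts the one SS apply to the score in their Lemma S.D.14. The simplification comes from applying it to a single row of regressors.

Sections 2–4 set out the model, the selection bias, and the rank condition. Section 5 states the results, and Section 6 concludes. Appendix A contains the proofs and Appendix B the counterexample. Assumptions and theorems are numbered as in SS.

## 2 Model

### 2.1 Social Interactions

Individual $i=1,\dots,n$ belongs to group $g_i\in\{1,\dots,G\}$, where $G$ is fixed. Let $w_i$ be row $i$ of a random adjacency matrix $\boldsymbol w$ that links only groupmates. Outcomes satisfy
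$$
y_i=w_i\boldsymbol y\,\gamma_1+w_i\boldsymbol x\,\gamma_2+x_i'\gamma_3+\epsilon_i=X_i'\gamma_0+\epsilon_i, \tag{2.1}
$$
where $X_i=(w_i\boldsymbol y,\,w_i\boldsymbol x,\,x_i')'$ and $|\gamma_1|<1$. Bold symbols stack individual variables in rows. Write $\boldsymbol s=(I-\gamma_1\boldsymbol w)^{-1}$.

### 2.2 Group Formation

For group $g$, individual $i$ has utility $z_i'\delta_g^u+\xi_{ig}$ and qualification $z_i'\delta_g^v+\eta_{ig}$. She joins her favorite among the groups whose cutoffs $p_g$ she meets. Let $\theta$ collect the unknown slopes and the finite cutoffs. With $\tau_{ig}=z_i'\delta_g^u$ and $\iota_{ig}=z_i'\delta_g^v-p_g$, the event $g_i=g$ is
$$
\{\eta_{ig}\ge-\iota_{ig}\}\cap\bigcap_{h\ne g}\{\xi_{ih}-\xi_{ig}<\tau_{ig}-\tau_{ih}\ \text{ or }\ \eta_{ih}<-\iota_{ih}\}. \tag{2.2}
$$

## 3 Selection Bias

Let $\psi_i=(x_i',z_i',g_i)'$.

**Assumption 1.** Given $\boldsymbol\psi$, $\boldsymbol w$ and $\boldsymbol\epsilon$ are independent.

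**Assumption 2.** The vectors $(x_i,z_i,\epsilon_i,\xi_i,\eta_i)$ are i.i.d. The unobservables $(\epsilon_i,\xi_i,\eta_i)$ have a continuously differentiable cdf and are independent of $(x_i,z_i)$.

**Assumption 3.** The cutoffs equal their nonrandom large-market limits.

**Assumption 4** (Exchangeability). The unobservables have a joint density that is unchanged by relabeling the groups.

SS define the selection function at all index values as a ratio whose denominator is the probability of (2.2). I take this probability to be positive, as that definition requires. Positivity is automatic when $(\xi_i,\eta_i)$ has full support.

Let $\pi_i=\pi(z_i,g_i,\theta_0)$ consist of $\iota_{ig_i}$ and the nonconstant coefficients of the following polynomial in $(\omega_1,\omega_2)$:
$$
\prod_{h\ne g_i}\big(1+(\tau_{ih}-\tau_{ig_i})\omega_1+\iota_{ih}\omega_2\big). \tag{3.1}
$$
A group with slack capacity has $p_g=-\infty$ and contributes no qualification index. If slack and binding groups coexist, one product is formed for each kind, and $\pi_i$ also records the kind of $g_i$. In every case $\pi(z,g,\theta)$ is polynomial in $(z,\theta)$.

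**Proposition 3.1.** *Suppose Assumptions 2–4 hold.*

*(i) There is a function $\lambda$ with $\mathbb E[\epsilon_i|\psi_i]=\lambda(\pi_i)$.*

*(ii) Let $\nu_i=\epsilon_i-\lambda(\pi_i)$ and $\sigma_i^2=\mathbb E[\nu_i^2|\psi_i]$. If $z_i$ is bounded and $\mathbb E\epsilon_i^4<\infty$, then $\sigma_i^2\ge c$ and $\mathbb E[\nu_i^4|\psi_i]\le C$ for constants $0<c,C<\infty$.*

Part (i) is due to SS. Its short proof is included in Appendix A.

## 4 Identification

By Proposition 3.1, the model is partially linear: $y_i=X_i'\gamma_0+\lambda(\pi_i)+\nu_i$. Define
$$
\mu_i=\mu_0^X(\pi_i)=\mathbb E[X_i|\pi_i],\qquad M_n=\frac1n\sum_{i=1}^n\mathbb E[(X_i-\mu_i)(X_i-\mu_i)'].
$$

**Assumption 5** (Rank). The smallest eigenvalue of $M_n$ is bounded away from zero for large $n$.

SS state nonsingularity without mentioning $n$. Their proof inverts $M_n+o_p(1)$ and so needs this uniform reading. Hayes and Levin (2024) show how estimation of peer effects can fail when the design degenerates in the limit.

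## 5 Estimation

Given a first-step estimator $\hat\theta$, set $\hat\pi_i=\pi(z_i,g_i,\hat\theta)$. Let $b^K$ be a vector of $K$ basis functions. Let $B$ and $\hat B$ have rows $b^K(\pi_i)'$ and $b^K(\hat\pi_i)'$, and let $P$ and $\hat P$ be the orthogonal projections on their column spaces. The sieve OLS estimator is
$$
\hat\gamma=(\hat{\boldsymbol U}'\hat{\boldsymbol U})^{-1}\hat{\boldsymbol U}'\boldsymbol y,\qquad \hat{\boldsymbol U}=(I-\hat P)\boldsymbol X .
$$
Conditions on functions of $\pi$ refer to a compact neighborhood $\Pi$ of the support of $\pi_i$, so that they apply at the estimated indices.

**Assumption 6** (Bounded covariates). Both $x_i$ and $z_i$ are bounded.

**Assumption 7** (Group formation parameters). The vector $\theta_0$ is interior to a compact set $\Theta$, and
$$
\hat\theta-\theta_0=\frac1n\sum_i\phi_i+o_p(n^{-1/2}),
$$
where $\phi_i=\phi_\theta(z_i,g_i,\theta_0)$ is centered and square integrable.

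**Assumption 8** (Sieve). $K\to\infty$ and $K/n\to0$. Moreover:

- (i) $\mathbb E[b^K(\pi_i)b^K(\pi_i)']=I_K$.
- (ii) $\sup_\pi\|\mu_0^X(\pi)-\beta'b^K(\pi)\|=O(K^{-a})$ for some matrices $\beta$ and some $a>0$.
- (iii) $\sup_\pi\|b^K(\pi)\|\le\varrho_0(K)$, with $\varrho_0(K)^2K/n\to0$.
- (iv) $\sup_\pi\|\partial b^K(\pi)/\partial\pi'\|\le\varrho_1(K)$, with $\varrho_1(K)/\sqrt n\to0$.

**Assumption 9** (Adjacency matrix). Let $\mathcal Q=\{\boldsymbol w,\boldsymbol{sw},\boldsymbol{sw}^2\}$.

- (i) $\max_i\sum_j|w_{ij}|=1$.
- (ii) $\mathbb E\max_{i,j}|w_{ij}|^8=O(n^{-8})$.
- (iii)–(iv) These parts are not used in the theorems. They are recalled in Appendix B.
- (v) There are i.i.d. vectors $\tilde\psi_i$, containing $\psi_i$ and having finite fourth moments, such that $\boldsymbol w\perp\boldsymbol\epsilon\mid\tilde{\boldsymbol\psi}$ and $\tilde{\boldsymbol\psi}\perp\boldsymbol\epsilon\mid\boldsymbol\psi$. For $\boldsymbol q\in\mathcal Q$ and $\bar q_{ij}=\mathbb E[q_{ij}|\tilde\psi_i,\tilde\psi_j]$,
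$$
\max_{i,\;j\ne k}\mathbb E\big[(\mathbb E[q_{ij}q_{ik}|\tilde{\boldsymbol\psi}]-\bar q_{ij}\bar q_{ik})^2\big]=o(n^{-4}).
$$

**Assumption 10** (Smoothness). $\mathbb E\epsilon_i^8<\infty$. For each $\theta\in\Theta$, the regressions of $X_i$ and $\epsilon_i$ on $\pi(z_i,g_i,\theta)$ are continuously differentiable functions.

To describe the limiting distribution, define
$$
U_i=\mathbb E[X_i|\tilde\psi_i]-\mu_i,\qquad D_i=\frac{\partial\lambda(\pi(z_i,g_i,\theta))}{\partial\theta}\Big|_{\theta_0},\qquad M_\theta=-\frac1n\sum_i\mathbb E[U_iD_i'],
$$
$$
\varphi_i=U_i\nu_i+M_\theta\phi_i,\qquad \Omega_n=\frac1n\sum_i\mathbb E[\varphi_i\varphi_i'].
$$
Let $\hat{\boldsymbol\lambda}$ stack the values $\lambda(\hat\pi_i)$ of the true selection function. The sieve bias and the approximation error are
$$
R_n=(\hat{\boldsymbol U}'\hat{\boldsymbol U})^{-1}\hat{\boldsymbol U}'\hat{\boldsymbol\lambda},\qquad \Delta_K=\inf_{\beta}\sup_{\pi\in\Pi}|\lambda(\pi)-b^K(\pi)'\beta| .
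$$

**Theorem 5.1** (Consistency). *Under Assumptions 1–10, without 9(iii)–(iv), $\hat\gamma\overset p\to\gamma_0$.*

**Theorem 5.2** (Asymptotic distribution). *Under the same assumptions,*
$$
\sqrt n\,M_n(\hat\gamma-\gamma_0-R_n)=\frac1{\sqrt n}\sum_i\varphi_i+o_p(1), \tag{5.1}
$$
$$
\sqrt n\,\Omega_n^{-1/2}M_n(\hat\gamma-\gamma_0-R_n)\overset d\to N(0,I), \tag{5.2}
$$
*and $R_n=O_p(\Delta_K)$. Expansion (5.1) holds with $R_n$ deleted if and only if $\sqrt nR_n=o_p(1)$. In that case, and in particular when $\sqrt n\Delta_K\to0$,*
$$
\sqrt n\,\Omega_n^{-1/2}M_n(\hat\gamma-\gamma_0)\overset d\to N(0,I). \tag{5.3}
$$

SS assert (5.3) with no condition on the bias. The next result shows that one is needed.

**Proposition 5.1.** *There is a model with a polynomial sieve that satisfies all of Assumptions 1–10, including 9(iii)–(iv), in which $\Pr(\|\hat\gamma-\gamma_0\|>1/\log n)\to1$. In particular, (5.3) fails.*

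The condition $\sqrt n\Delta_K\to0$ is ordinary undersmoothing. It holds if Assumption 8(ii) also covers $\lambda$ and $\sqrt nK^{-a}\to0$.

The matrix $\Omega_n$ is that of SS, with two corrections. They put a factor $n^{-1/2}$ inside $\varphi_i$ and then divide by $n$ again, whereas I normalize once. They also write $\phi_\theta(z_i,\theta_0)$ and, inside $M_\theta$, $\mathbb E[X_i|z_i]$. In both places I use the full first-step observation $(z_i,g_i)$, which weakens Assumption 7. The counterexample does not depend on either correction.

## 6 Conclusion

In the dense networks considered by SS, an individual's peer averages are nearly determined by her own characteristics. Once this is established, sieve OLS can be analyzed like a partially linear regression with independent observations. Consistency and normality follow under fewer network conditions. Centering the normal approximation at $\gamma_0$ also requires the sieve bias to be negligible.

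## Appendix A: Proofs

**Notation.** For a matrix $A$, $\|A\|$ is the Frobenius norm, $\|A\|_{\rm op}$ the spectral norm, and $\|A\|_\infty$ the largest absolute entry. Put $\|A\|_n=n^{-1/2}\|A\|$, so that
$$
\|n^{-1}A_1'A_2\|\le\|A_1\|_n\|A_2\|_n. \tag{A.1}
$$
Positive constants $c,C$ may change between uses and do not depend on $n$.

### A.1 Proofs in Section 3

**Proof of Proposition 3.1.** (i) By independence, $\mathbb E[\epsilon_i|x_i,z_i,g_i=g]$ is the mean of $\epsilon_i$ given the event (2.2), with the indices held fixed. By exchangeability, this mean depends only on $\iota_{ig}$ and the unordered list of pairs $(\tau_{ih}-\tau_{ig},\iota_{ih})$, $h\ne g$. Unique factorization recovers that list from the polynomial (3.1).

(ii) The probability of (2.2) is positive and continuous in the indices, which are bounded. It is therefore at least some $c>0$. Hence
$$
\Pr(\epsilon_i\in A\mid\psi_i)\le C\Pr(\epsilon_i\in A)\quad\text{for all Borel sets }A.
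$$
This gives $\mathbb E[\nu_i^4|\psi_i]\le16\,\mathbb E[\epsilon_i^4|\psi_i]\le C$. The cdf of $\epsilon_i$ is uniformly continuous, so for some $\rho>0$ every interval of length $2\rho$ has conditional probability at most $1/2$. Thus $\sigma_i^2\ge\rho^2/2$. ∎

### A.2 Proofs in Section 5

Let $\mathcal F=\sigma(\tilde{\boldsymbol\psi},\boldsymbol w)$. By Assumption 9(v), $\boldsymbol\epsilon$ has the same law given $\mathcal F$ as given $\boldsymbol\psi$. The pairs $(\psi_i,\epsilon_i)$ are i.i.d. It follows that *the $\nu_i$ are independent and centered given $\mathcal F$*, each with its conditional law given $\psi_i$. In particular, the pairs $(\tilde\psi_i,\nu_i)$ are i.i.d.

Solving (2.1) gives
$$
\boldsymbol{wy}=\boldsymbol{sw}^2\boldsymbol x\gamma_2+\boldsymbol{sw}(\boldsymbol x\gamma_3+\boldsymbol\lambda)+\boldsymbol{sw\nu}, \tag{A.2}
$$
where $\boldsymbol\lambda$ stacks the bounded variables $\lambda(\pi_i)$. Define
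$$
X_i^*=\mathbb E[X_i|\mathcal F],\qquad \bar X_i=\mathbb E[X_i|\tilde\psi_i]=\mu_i+U_i.
$$
The first column of $\boldsymbol X-\boldsymbol X^*$ is $\boldsymbol{sw\nu}$, and its other columns are zero.

Each theorem is proved ahead of its lemmas. The results depend on one another as follows.

| Result | Main input | Supporting lemmas |
|---|---|---|
| Theorem 5.1 | Lemma A.3 | Lemmas A.1, A.2 |
| Theorem 5.2 | Lemma A.4 | Lemmas A.1–A.3 |

#### A.2.1 Consistency of $\hat\gamma$

**Proof of Theorem 5.1.** The $U_i$ are independent, and they are bounded by Lemma A.1. Lemma A.3 gives $\|\hat{\boldsymbol U}-\boldsymbol U\|_n=o_p(1)$. By (A.1) and Chebyshev's inequality,
$$
\frac1n\hat{\boldsymbol U}'\hat{\boldsymbol U}=\frac1n\sum_i\mathbb E[U_iU_i']+o_p(1)=M_n+o_p(1). \tag{A.3}
$$
For the last step, write $X_i-\mu_i=U_i+(X_i-\bar X_i)$. The two terms are orthogonal, and $\mathbb E\|\boldsymbol X-\bar{\boldsymbol X}\|_n^2\to0$ by Lemma A.1.

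In the same way, $n^{-1}\hat{\boldsymbol U}'\boldsymbol\epsilon=n^{-1}\sum_iU_i\epsilon_i+o_p(1)$. The summands are independent with bounded variances. Their means are $\mathbb E[U_i\lambda(\pi_i)]=0$, since $\mathbb E[U_i|\pi_i]=0$. Assumption 5 now gives
$$
\hat\gamma-\gamma_0=(\hat{\boldsymbol U}'\hat{\boldsymbol U})^{-1}\hat{\boldsymbol U}'\boldsymbol\epsilon=o_p(1).\qquad∎
$$

**Lemma A.1** (Peer averages).

*(i) Each $\boldsymbol q\in\mathcal Q$ satisfies $\mathbb E\|\boldsymbol q\|_\infty^4=O(n^{-4})$. The vectors $X_i^*$ and $U_i$ are uniformly bounded, and $\mathbb E\|\boldsymbol X-\boldsymbol X^*\|^2=O(1)$.*

*(ii) $\mathbb E\|\boldsymbol X^*-\bar{\boldsymbol X}\|_n^2\to0$.*

*Proof.* (i) The absolute row sums of $\boldsymbol s=\sum_{k\ge0}\gamma_1^k\boldsymbol w^k$ are at most $(1-|\gamma_1|)^{-1}$. So each $\boldsymbol q\in\mathcal Q$ has bounded absolute row sums and satisfies $\|\boldsymbol q\|_\infty\le C\|\boldsymbol w\|_\infty$. The moment bound follows from Assumption 9(ii). By (A.2), $X_i^*$ is bounded, and so are its conditional means $\bar X_i$ and $\mu_i$. For $\boldsymbol q=\boldsymbol{sw}$, conditioning on $\mathcal F$ removes cross terms and gives
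$$
\mathbb E\|\boldsymbol{q\nu}\|^2=\sum_{i,j}\mathbb E[q_{ij}^2\nu_j^2]\le n^2\big(\mathbb E\|\boldsymbol q\|_\infty^4\;\mathbb E\nu_1^4\big)^{1/2}=O(1).
$$

(ii) Apart from the components of $x_i$, each component of $X_i^*$ is a sum of at most two terms of the form $S_i=\sum_jq_{ij}h_j$. Here $\boldsymbol q\in\mathcal Q$, and $h_j$ is a bounded function of $\psi_j$. It suffices to show that $\mathbb E\operatorname{Var}(S_i|\tilde\psi_i)\to0$ uniformly in $i$.

Let $T_i=\sum_j\bar q_{ij}h_j$. Its summands are independent given $\tilde\psi_i$, so
$$
\mathbb E\operatorname{Var}(T_i|\tilde\psi_i)\le C\sum_j\mathbb Eq_{ij}^2=O(n^{-1}).
$$
Moreover, $S_i$ and $T_i$ have the same mean given $\tilde\psi_i$. Their expected conditional variances therefore differ by
$$
\mathbb ES_i^2-\mathbb ET_i^2=\sum_{j,k}\mathbb E\Big[\big(\mathbb E[q_{ij}q_{ik}|\tilde{\boldsymbol\psi}]-\bar q_{ij}\bar q_{ik}\big)h_jh_k\Big].
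$$
The terms with $j\ne k$ are uniformly $o(n^{-2})$ by Assumption 9(v). The $n$ terms with $j=k$ are uniformly $O(n^{-2})$ by part (i). The sum is $o(1)$. ∎

The next lemma combines the usual Gram matrix bound (Newey, 1997) with elementary perturbation of projections (Stewart, 1977). Let $P_t$ be the sieve projection computed at $\theta_0+t/\sqrt n$, and let $r_n=\varrho_1(K)/\sqrt n\to0$.

**Lemma A.2** (Estimated indices). *Fix $L>0$. There are events $\mathcal E_n\in\mathcal F$ with probability tending to one such that, for large $n$, on $\mathcal E_n$,*
$$
\|H(P_{t_1}-P_{t_2})\|_{\rm op}\le Cr_n\,\kappa(H)\,\|t_1-t_2\|,\qquad \kappa(H)=\|H\|_n+n^{-1/2}\|HB\|_{\rm op},
$$
*for all diagonal matrices $H$ and all $\|t_1\|,\|t_2\|\le L$. In particular, $\|\hat P-P\|_{\rm op}=o_p(1)$.*

*Proof.* Let $A_t$ be $n^{-1/2}$ times the basis matrix at $\theta_0+t/\sqrt n$. By Assumptions 6 and 8(iv), each row of $A_{t_1}-A_{t_2}$ has norm at most $Cr_nn^{-1/2}\|t_1-t_2\|$. Hence
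$$
\|H(A_{t_1}-A_{t_2})\|\le Cr_n\|H\|_n\|t_1-t_2\|. \tag{A.4}
$$
Take $\mathcal E_n=\{\|A_0'A_0-I\|\le1/2\}$. Its probability tends to one because
$$
\mathbb E\|A_0'A_0-I\|^2\le n^{-1}\mathbb E\|b^K(\pi_1)\|^4\le\varrho_0(K)^2K/n\to0.
$$
On $\mathcal E_n$ and for large $n$, (A.4) with $H=I$ places the singular values of every $A_t$, $\|t\|\le L$, in $[1/2,2]$. On such matrices, $A\mapsto A^+=(A'A)^{-1}A'$ is Lipschitz in spectral norm with an absolute constant. This follows from the identity $F_1^{-1}-F_2^{-1}=F_1^{-1}(F_2-F_1)F_2^{-1}$. Now write
$$
H(P_{t_1}-P_{t_2})=H(A_{t_1}-A_{t_2})A_{t_1}^++HA_{t_2}(A_{t_1}^+-A_{t_2}^+).
$$
The bound follows from (A.4), which also gives $\|HA_{t_2}\|_{\rm op}\le\kappa(H)$ for large $n$. The last claim holds because $\kappa(I)\le3$ on $\mathcal E_n$ and $\sqrt n(\hat\theta-\theta_0)=O_p(1)$. ∎

**Lemma A.3** (Residualized regressors). *Both $\|(I-P)\boldsymbol X^*-\boldsymbol U\|_n$ and $\|\hat{\boldsymbol U}-\boldsymbol U\|_n$ are $o_p(1)$.*

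*Proof.* With $\beta$ from Assumption 8(ii),
$$
(I-P)\boldsymbol X^*-\boldsymbol U=(I-P)(\boldsymbol X^*-\bar{\boldsymbol X})+(I-P)(\boldsymbol\mu-B\beta)-P\boldsymbol U .
$$
Projections are contractions, so the first two terms are $o_p(1)$ in $\|\cdot\|_n$ by Lemma A.1(ii) and Assumption 8(ii). Given $\boldsymbol\pi$, the $U_i$ are independent, centered, and bounded. Thus $\mathbb E\|P\boldsymbol U\|_n^2\le C\,\mathbb E[\operatorname{tr}P]/n\le CK/n\to0$, which proves the first claim. Next,
$$
\hat{\boldsymbol U}-\boldsymbol U=\big[(I-P)\boldsymbol X^*-\boldsymbol U\big]+(I-\hat P)(\boldsymbol X-\boldsymbol X^*)-(\hat P-P)\boldsymbol X^*. \tag{A.5}
$$
The last two terms are $o_p(1)$ in $\|\cdot\|_n$ by Lemmas A.1(i) and A.2. ∎

#### A.2.2 Asymptotic Distribution of $\hat\gamma$

**Proof of Theorem 5.2.** Since $\boldsymbol\epsilon=\boldsymbol\nu+(\boldsymbol\lambda-\hat{\boldsymbol\lambda})+\hat{\boldsymbol\lambda}$,
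$$
\Big(\frac1n\hat{\boldsymbol U}'\hat{\boldsymbol U}\Big)\sqrt n(\hat\gamma-\gamma_0-R_n)=\frac1{\sqrt n}\hat{\boldsymbol U}'\boldsymbol\nu+\frac1{\sqrt n}\hat{\boldsymbol U}'(\boldsymbol\lambda-\hat{\boldsymbol\lambda}). \tag{A.6}
$$
By Lemma A.4, the first term on the right is $n^{-1/2}\sum_iU_i\nu_i+o_p(1)$.

For the second term, $\lambda$ is continuously differentiable on the compact set $\Pi$. Hence $D_i$ is bounded and
$$
\max_i\big|\lambda(\hat\pi_i)-\lambda(\pi_i)-D_i'(\hat\theta-\theta_0)\big|=o_p(n^{-1/2}).
$$
As in (A.3), $-n^{-1}\hat{\boldsymbol U}'\boldsymbol D=M_\theta+o_p(1)$. By (A.1) and Assumption 7, the second term is $n^{-1/2}\sum_iM_\theta\phi_i+o_p(1)$. The right side of (A.6) is thus $n^{-1/2}\sum_i\varphi_i+o_p(1)=O_p(1)$. Combining this with (A.3) and Assumption 5 proves (5.1).

The $\varphi_i$ are independent and centered, and $\|\varphi_i\|\le C(|\nu_i|+\|\phi_i\|)$. This envelope is square integrable, and its law does not depend on $i$ or $n$. Because $U_i$ and $\phi_i$ are $\mathcal F$-measurable, the two parts of $\varphi_i$ are uncorrelated. For large $n$, Proposition 3.1(ii), (A.3), and Assumption 5 then give
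$$
\Omega_n\succeq\frac1n\sum_i\mathbb E[\sigma_i^2U_iU_i']\succeq cI .
$$
The array $n^{-1/2}\Omega_n^{-1/2}\varphi_i$ therefore satisfies Lindeberg's condition by dominated convergence. The Lindeberg–Feller theorem yields (5.2).

Finally, $\hat{\boldsymbol U}'\hat B=0$, so $R_n$ is unchanged when $\hat{\boldsymbol\lambda}$ is replaced by $\hat{\boldsymbol\lambda}-\hat B\beta$ for any $\beta$. All $\hat\pi_i$ lie in $\Pi$ with probability tending to one. Hence (A.1) and (A.3) give $R_n=O_p(\Delta_K)$. The remaining claims follow because $M_n$, $M_n^{-1}$, and $\Omega_n^{-1}$ are bounded. ∎

The last lemma uses a textbook maximal inequality. Let $\nu_1,\dots,\nu_n$ be independent and centered, and let $H=\operatorname{diag}(\boldsymbol\nu)$. Let $f$ be a nonrandom Lipschitz map from the ball $\{\|t\|\le L\}\subset\mathbb R^d$ to $\mathbb R^n$, with $f(0)=0$. Then
$$
\mathbb E\sup_{\|t\|\le L}|\boldsymbol\nu'f(t)|\le C_d\,L\;\mathbb E[\operatorname{Lip}(Hf)], \tag{A.7}
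$$
where $\operatorname{Lip}$ denotes the Euclidean Lipschitz constant. Indeed, attaching independent random signs to the $\nu_i$ costs a factor of two. Given $\boldsymbol\nu$, the signed process is sub-Gaussian for the metric $\operatorname{Lip}(Hf)\|t_1-t_2\|$. Its expected supremum is bounded by a constant times the entropy integral of the ball, which is at most $C_dL\operatorname{Lip}(Hf)$. These three steps are Lemma 2.3.6, Lemma 2.2.7, and Corollary 2.2.8 of van der Vaart and Wellner (1996).

**Lemma A.4** (Score). $n^{-1/2}(\hat{\boldsymbol U}-\boldsymbol U)'\boldsymbol\nu=o_p(1)$.

*Proof.* Since $\sigma_i^2\le C$, every $\mathcal F$-measurable matrix $A$ satisfies
$$
\mathbb E\big[\|n^{-1/2}A'\boldsymbol\nu\|^2\,\big|\,\mathcal F\big]\le C\|A\|_n^2. \tag{A.8}
$$
Consider the three terms of (A.5) in turn.

*First term.* It is $\mathcal F$-measurable and $o_p(1)$ in $\|\cdot\|_n$. Its contribution is $o_p(1)$ by (A.8) and the conditional Chebyshev inequality.

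*Second term.* With $\boldsymbol q=\boldsymbol{sw}$, its only nonzero contribution is
$$
n^{-1/2}\boldsymbol\nu'\boldsymbol{q\nu}-n^{-1/2}(\boldsymbol{q\nu})'\hat P\boldsymbol\nu .
$$
The diagonal part of $\boldsymbol\nu'\boldsymbol{q\nu}$ is at most $\|\boldsymbol q\|_\infty\|\boldsymbol\nu\|^2=O_p(1)$ in absolute value. Given $\mathcal F$, the off-diagonal part has second moment
$$
\sum_{i<j}(q_{ij}+q_{ji})^2\sigma_i^2\sigma_j^2\le Cn^2\|\boldsymbol q\|_\infty^2=O_p(1).
$$
Thus $n^{-1/2}\boldsymbol\nu'\boldsymbol{q\nu}=o_p(1)$. The other piece is bounded by
$$
\|\boldsymbol{q\nu}\|\big(\|P\boldsymbol\nu\|_n+\|\hat P-P\|_{\rm op}\|\boldsymbol\nu\|_n\big).
$$
This is $O_p(1)\,o_p(1)$ by Lemma A.1(i), Lemma A.2, and (A.8) with $\|P\|_n^2\le K/n$.

*Third term.* If $\hat\theta$ is computed from the group formation data $(\boldsymbol z,\boldsymbol g)$, this term is $\mathcal F$-measurable and (A.8) finishes the proof.

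For an arbitrary $\hat\theta$ satisfying Assumption 7, take a column $\boldsymbol m$ of $\boldsymbol X^*$ and put $f(t)=n^{-1/2}(P_t-P)\boldsymbol m$. Apply (A.7) given $\mathcal F$, and then Lemma A.2 with $H=\operatorname{diag}(\boldsymbol\nu)$. Since $\|\boldsymbol m\|_n\le C$,
$$
\mathbb E\Big[1_{\mathcal E_n}\sup_{\|t\|\le L}|\boldsymbol\nu'f(t)|\Big]\le CL\,r_n\,\mathbb E\kappa(H). \tag{A.9}
$$
To bound $\mathbb E\kappa(H)$, note that $\mathbb E\|H\|_n^2=\mathbb E\nu_1^2$. Also, $n^{-1}\|HB\|_{\rm op}^2$ is the spectral norm of $n^{-1}\sum_i\nu_i^2b^K(\pi_i)b^K(\pi_i)'$. By Proposition 3.1(ii), this matrix has mean at most $CI_K$, and its mean squared Frobenius distance from that mean is at most $C\varrho_0(K)^2K/n$. Hence $\mathbb E\kappa(H)=O(1)$, and (A.9) tends to zero for every $L$. Evaluating at $t=\sqrt n(\hat\theta-\theta_0)=O_p(1)$ completes the proof. ∎

## Appendix B: An Example with Non-Negligible Sieve Bias

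For reference, Assumption 9(iii) of SS requires, for $\boldsymbol q\in\mathcal Q$,
$$
\max_{\{i,j\}\cap\{k,l\}=\emptyset}\mathbb E\big[(\mathbb E[q_{ij}q_{kl}|\boldsymbol\psi]-\mathbb E[q_{ij}|\psi_i,\psi_j]\,\mathbb E[q_{kl}|\psi_k,\psi_l])^2\big]=o(n^{-4}/K), \tag{B.1}
$$
$$
\max_{i,j}\mathbb E\big[(\mathbb E[q_{ij}|\boldsymbol\psi]-\mathbb E[q_{ij}|\psi_i,\psi_j])^4\big]=o(n^{-4}/K^2). \tag{B.2}
$$
Their Assumption 9(iv) requires the left side of (B.1) to be $o(n^{-4})$ also for $\boldsymbol w'\boldsymbol w$, $\boldsymbol w'\boldsymbol{sw}^t$, and $(\boldsymbol{sw}^r)'\boldsymbol{sw}^t$, with $r,t\in\{1,2\}$.

**Proof of Proposition 5.1.** The example has two schools that track students into classes.

*Step 1: the model.* Let $G=2$, with slack capacities. Draw the following variables independently:

- $z_i\sim U[-1,1]$;
- $\xi_{i1},\xi_{i2}\sim N(0,1/2)$;
- $\eta_{i1},\eta_{i2},e_i\sim N(0,1)$;
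- fair random signs $\zeta_{i1},\zeta_{i2}$.

The two utilities are $\theta z_i+\xi_{i1}$ and $\xi_{i2}$, with $\Theta=[1/2,2]$ and $\hat\theta=\theta_0=1$. Set
$$
x_i=\zeta_{i1}+\zeta_{i2},\qquad \epsilon_i=(\xi_{i1}-\xi_{i2})^2-1+e_i,\qquad\gamma_0=0.
$$
Then $\pi_i=-z_i$ in group 1 and $\pi_i=z_i$ in group 2. Let $\Phi$ be the standard normal cdf. The index $\pi_i$ has density $1-\Phi(\pi)$ on $[-1,1]$ and is independent of $g_i$, which is uniform. The selection function is
$$
\lambda(\pi)=\frac{\pi\,\Phi'(\pi)}{1-\Phi(\pi)}.
$$
It satisfies $\mathbb E\lambda(\pi_i)=0$ and $|\lambda|<2$ on $[-1,1]$. It is analytic on $\mathbb R$, is not identically zero, and tends to zero at $-\infty$. It therefore agrees with no polynomial on $[-1,1]$.

Given all these variables, independently draw tracks $\ell_i\in\{-1,1\}$ with means $\lambda(\pi_i)/2$. The triple $(g_i,\ell_i,\zeta_{i1})$ defines eight equally likely classes. Let $w_i$ average over $i$'s class, including $i$, and put $\tilde\psi_i=(\psi_i,\ell_i,\zeta_{i1})$. Take $\Pi=[-2,2]$, and let $b^K$ be the polynomials of degree below $K$, orthonormalized for the law of $\pi_i$.

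*Step 2: the assumptions.* Assumptions 1–4, 6, 7, 8(i), 9(i), and the conditions on $\tilde\psi_i$ in 9(v) hold by construction. Choice probabilities are positive.

Here $\boldsymbol s=I$ and $\boldsymbol w=\boldsymbol w'=\boldsymbol w^2$, so every matrix $\boldsymbol q$ in Assumption 9 equals $\boldsymbol w$. Hoeffding's inequality for the eight class sizes shows that
$$
\max_{i,j}\big|nw_{ij}-8\cdot1\{i,j\text{ share a class}\}\big|
$$
is $O(n^{-1/2})$ in every $L^p$, $p<\infty$. This gives 9(ii). Given $\boldsymbol\psi$, the class labels are independent, and the law of $i$'s label depends only on $\psi_i$. That label is also a function of $\tilde\psi_i$. So the differences in (B.1), (B.2), and 9(v) vanish for the matrix of indicators. For $\boldsymbol w$, the three left sides are consequently $O(n^{-5})$, $O(n^{-6})$, and $O(n^{-5})$. Assumption 9 holds whenever $K/n\to0$.

Let $\alpha=\mathbb E[\lambda(\pi_i)^2]/2\in(0,2)$. The mean of $\epsilon_i$ given its class is $\alpha\ell_i$, and that of $x_i$ is $\zeta_{i1}$. Hence
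$$
X_i-(\alpha\ell_i,\zeta_{i1},x_i)'\to0\quad\text{in mean square, uniformly in }i. \tag{B.3}
$$
The size of $i$'s class is independent of her own variables. Let $m_n\to0$ be the mean of its reciprocal. Separating $i$ from her classmates and using the symmetry of the signs gives
$$
\mu_0^X(\pi)=\big(\,[m_n+(1-m_n)\alpha/2]\,\lambda(\pi),\ 0,\ 0\,\big)'.
$$
By Jackson's theorem, a $C^1$ function on a compact interval has uniform polynomial approximation error $O(K^{-1})$. This gives 8(ii). Assumption 10 holds because $\pi(z_i,g_i,\theta)=\theta\pi_i$ and $\epsilon_i$ has all moments. Assumption 5 holds because
$$
M_n\to\begin{pmatrix}\alpha^2(1-\alpha/2)&0&0\\0&1&1\\0&1&2\end{pmatrix}.
$$
Only the growth conditions on $K$ remain.

*Step 3: the bias.* First hold $K$ fixed, and let $\lambda_K$ be the $L^2$ projection of $\lambda$ on the sieve. By (B.3) and the law of large numbers, the first component of $n^{-1}\boldsymbol X'(I-P)\boldsymbol\epsilon$ converges in probability to
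$$
\alpha\,\mathbb E\big[\ell_i(\epsilon_i-\lambda_K(\pi_i))\big]=\frac\alpha2\,\mathbb E\big[(\lambda(\pi_i)-\lambda_K(\pi_i))^2\big]>0.
$$
The normal equations give $\|n^{-1}\boldsymbol X'(I-P)\boldsymbol\epsilon\|\le\|\boldsymbol X\|_n^2\|\hat\gamma-\gamma_0\|$, and $\|\boldsymbol X\|_n=O_p(1)$. Thus $\Pr(\|\hat\gamma-\gamma_0\|>1/\log n)\to1$ for each fixed $K$.

Now choose $n_1<n_2<\cdots$ so that, for all $n\ge n_K$, this probability is at least $1-1/K$ and
$$
\frac{K+\varrho_0(K)^2K+\varrho_1(K)^2}{n}\le\frac1K.
$$
Use $K$ basis functions when $n_K\le n<n_{K+1}$. Then all of Assumption 8 holds, and $\Pr(\|\hat\gamma-\gamma_0\|>1/\log n)\to1$. Since $\Omega_n$ and $M_n^{-1}$ are bounded, the norm of the statistic in (5.3) diverges in probability. ∎
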